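# CONVERGENCE OF THE ADAPTIVE COMPOSITE BARZILAI–BORWEIN METHOD ON SOLVABLE ILL-POSED QUADRATIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Wan proved that their adaptive and composite Barzilai–Borwein (BB) method converges globally and R-linearly on strictly convex quadratics in $R^n$. We prove that the same method, without any safeguard, converges in norm on every convex quadratic in a real Hilbert space that has a bounded Hessian and a minimizer. The error of every iterate is at most a constant times the error of a Landweber iteration. If the first step does not exceed the steepest descent step, this constant depends only on the norm $L$ of the Hessian. If, in addition, the nonzero spectrum lies in $[\ell,L]$ with $\kappa=L/\ell\ge10^3$, then $k$ steps give a relative error of at most $C(1+L)((\kappa-1)/(\kappa+1))^k$, where $C$ is an absolute constant. Neither the convergence factor nor the order in $L$ can be improved. The choice of the weights matters: no fixed positive weight on the long BB step admits a bound independent of $\kappa$, and arbitrary weights can cause divergence in Hilbert space.

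2020 *Mathematics subject classification*: primary 90C25; secondary 65K05, 65J20.

*Keywords and phrases*: step size, gradient method, convergence, ill-posed problem, large-scale optimization.

## 1. Introduction

Many large-scale optimization problems in imaging and signal processing are discretizations of ill-posed operator equations [5]. When the discretization is refined, the largest eigenvalue of the Hessian stays bounded while the smallest tends to zero. A convergence theory for such problems therefore needs constants that depend on neither the dimension nor the condition number.

We consider the problem

$$\min f(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle,\quad x\in H, \tag{1.1}$$

where $H$ is a real Hilbert space, $A$ is self-adjoint with $0\preceq A\preceq LI$ for some $L>0$, and $b$ belongs to the range of $A$. The last condition says precisely that $f$ has a minimizer. These assumptions are in force throughout. Gradient methods take the form

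$$x_{k+1}=x_k-\alpha_kg_k,\quad g_k=Ax_k-b. \tag{1.2}$$

With $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, the long and short step sizes of Barzilai and Borwein (BB) [2] are

$$\alpha_k^{\mathrm{BB1}}=\frac{\|s_{k-1}\|^2}{\langle s_{k-1},y_{k-1}\rangle},\qquad \alpha_k^{\mathrm{BB2}}=\frac{\langle s_{k-1},y_{k-1}\rangle}{\|y_{k-1}\|^2}.$$

For a positive-definite matrix $A$, Raydan [10] established the global convergence of the BB method, and Dai and Liao [4] its R-linear convergence. Li and Wan [7] considered the weighted means

$$\alpha_k=\mu_k\alpha_k^{\mathrm{BB1}}+(1-\mu_k)\alpha_k^{\mathrm{BB2}},\quad 0\le\mu_k\le1. \tag{1.3}$$

They proposed an adaptive weight, which defines the CBB method, and combined it with the switching rule of Zhou et al. [13] to obtain the CABB method. Their main result is the global and R-linear convergence of these methods for positive-definite matrices [7, Theorems 3.6 and 3.7, Corollaries 3.9 and 3.10]. It holds for all weights in (1.3); see also Dai et al. [3]. It therefore does not distinguish the adaptive weight from any other.

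Later work has made the rates explicit in terms of the condition number $\kappa$. Li and Sun [6] obtained the factor $1-1/\kappa$ for the long step, and Li and Huang [8] extended it to a wide class of step sizes. In Hilbert space, Azmi and Kunisch [1] proved R-linear convergence for uniformly positive operators. Yang and Yuan [11] showed that the exact worst asymptotic factor of either fixed BB rule is $(\kappa-1)/(\kappa+1)$. Their uniform estimates hold for every larger factor, with a constant depending on that factor and on the operator. They also constructed a Lyapunov function from the two extreme spectral components [12].

All of these results require the spectrum to be bounded away from zero. Adaptive gradient methods that converge under mere convexity are known [9, 14], but they restrict the growth of the step size and so generate different iterates.

Here we remove the lower spectral bound for the unmodified CBB and CABB methods. Let $x_*$ be the minimizer nearest to $x_0$, and suppose for simplicity that $\alpha_0$ does not exceed the steepest descent step. We prove that

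$$\|x_k-x_*\|\le\tfrac32(1+8L)\,\Big\|\Big(I-\frac{A}{16L}\Big)^k(x_0-x_*)\Big\|\quad\text{for all }k. \tag{1.4}$$

In particular, the whole sequence converges in norm. When the nonzero spectrum lies in $[\ell,L]$ and $\kappa=L/\ell\ge10^3$, we further prove that

$$\|x_k-x_*\|\le C\min\{1+L,\sqrt\kappa\}\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|x_0-x_*\| \tag{1.5}$$

with an absolute constant $C$. Thus the sharp factor itself holds at every iteration, with a prefactor that stays bounded as $\ell\to0$. In contrast, a fixed weight $\mu>0$ can magnify the error by $\mu\sqrt\kappa/8$, and some weight sequences in (1.3) make the iteration diverge on a problem of the form (1.1).

Section 2 isolates the property of the adaptive weight on which the analysis rests. Section 3 proves (1.4) and (1.5) for all step sizes with that property. Section 4 gives the lower bounds and the divergent example, and Section 5 concludes.

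## 2. Composite BB step size and algorithm

We first recall the step sizes of [7]. Writing $s=s_{k-1}$ and $y=y_{k-1}$, set

$$R_1=\|\alpha_k^{\mathrm{BB1}}y-s\|^2-\|\alpha_k^{\mathrm{BB2}}y-s\|^2,\qquad R_2=\|s/\alpha_k^{\mathrm{BB2}}-y\|^2-\|s/\alpha_k^{\mathrm{BB1}}-y\|^2.$$

The step size $\alpha_k^{\mathrm{CBB}}$ is (1.3) with $\mu_k=R_2/(R_1+R_2)$. If the two BB step sizes coincide, it is their common value. For a threshold $\eta\in(0,1)$,

$$\alpha_k^{\mathrm{CABB}}=\begin{cases}\alpha_k^{\mathrm{BB2}}&\text{if }\alpha_k^{\mathrm{BB2}}/\alpha_k^{\mathrm{BB1}}<\eta,\\ \alpha_k^{\mathrm{CBB}}&\text{otherwise.}\end{cases}$$

**Algorithm 1** The CBB and CABB methods of [7]

- **Step 0.** Choose $x_0\in H$ and $\alpha_0>0$, and put $k:=0$.
- **Step 1.** If $g_k=0$, stop. Otherwise compute $x_{k+1}$ by (1.2).
- **Step 2.** Put $\alpha_{k+1}:=\alpha_{k+1}^{\mathrm{CBB}}$ (respectively, $\alpha_{k+1}^{\mathrm{CABB}}$) and $k:=k+1$. Return to Step 1.

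Let $x_*$ be the minimizer nearest to $x_0$, and let $e_k=x_k-x_*$. Then $g_k=Ae_k$ and $e_{k+1}=(I-\alpha_kA)e_k$, and every $e_k$ is orthogonal to $\ker A$. If $g_k=0$, then $e_k=0$ and our estimates are trivial. We therefore consider only indices with $g_k\ne0$.

Let $\nu_k$ be the spectral measure of $e_k$, so that $\langle e_k,\varphi(A)e_k\rangle=\int\varphi\,d\nu_k$. For a matrix, $\nu_k$ places at each eigenvalue the squared norm of the corresponding component of $e_k$. It is carried by $(0,L]$, and

$$d\nu_{k+1}=(1-\alpha_k\lambda)^2d\nu_k,\qquad \alpha_{k+1}^{\mathrm{BB1}}=\frac{\int\lambda^2d\nu_k}{\int\lambda^3d\nu_k},\qquad \alpha_{k+1}^{\mathrm{BB2}}=\frac{\int\lambda^3d\nu_k}{\int\lambda^4d\nu_k}. \tag{2.1}$$

In particular, $1/L\le\alpha_k^{\mathrm{BB2}}\le\alpha_k^{\mathrm{BB1}}$. Our analysis applies whenever there is a constant $\Lambda\ge0$ such that

$$\alpha_k^{\mathrm{BB2}}\le\alpha_k\le\min\{\alpha_k^{\mathrm{BB1}},\ \alpha_k^{\mathrm{BB2}}+\Lambda\}\quad\text{for all }k\ge1. \tag{2.2}$$

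This condition bounds neither the step sizes nor the ratios of consecutive step sizes.

**Proposition 2.1.** *The CBB step size is* (1.3) *with*

$$\mu_k=\frac1{1+\alpha_k^{\mathrm{BB1}}\alpha_k^{\mathrm{BB2}}}.$$

*Both $\alpha_k^{\mathrm{CBB}}$ and $\alpha_k^{\mathrm{CABB}}$ satisfy* (2.2) *with $\Lambda=L$.*

*Proof.* The quadratics $t\mapsto\|ty-s\|^2$ and $t\mapsto\|ts-y\|^2$ are minimized at $\alpha_k^{\mathrm{BB2}}$ and $1/\alpha_k^{\mathrm{BB1}}$, respectively. Hence

$$R_1=(\alpha_k^{\mathrm{BB1}}-\alpha_k^{\mathrm{BB2}})^2\|y\|^2,\qquad R_2=(1/\alpha_k^{\mathrm{BB2}}-1/\alpha_k^{\mathrm{BB1}})^2\|s\|^2.$$

Since $\|s\|^2/\|y\|^2=\alpha_k^{\mathrm{BB1}}\alpha_k^{\mathrm{BB2}}$, we get $R_1=\alpha_k^{\mathrm{BB1}}\alpha_k^{\mathrm{BB2}}R_2$, which gives the formula for $\mu_k$. Consequently,

$$0\le\alpha_k^{\mathrm{CBB}}-\alpha_k^{\mathrm{BB2}}=\frac{\alpha_k^{\mathrm{BB1}}-\alpha_k^{\mathrm{BB2}}}{1+\alpha_k^{\mathrm{BB1}}\alpha_k^{\mathrm{BB2}}}\le\frac1{\alpha_k^{\mathrm{BB2}}}\le L.$$

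Finally, $\alpha_k^{\mathrm{BB2}}\le\alpha_k^{\mathrm{CABB}}\le\alpha_k^{\mathrm{CBB}}\le\alpha_k^{\mathrm{BB1}}$. □

**Remark 2.2.** In [7], $R_1$ and $R_2$ are also written without the subtracted terms. Those expressions equal $\|s\|^2$ and $\|y\|^2$ times the common factor $\alpha_k^{\mathrm{BB1}}/\alpha_k^{\mathrm{BB2}}-1$, so they give the same weight. Note also that $\mu_k$ changes when $f$ is multiplied by a constant. This is why $L$ appears on its own in (1.4).

## 3. Convergence analysis

Throughout this section, $\{x_k\}$ is generated by (1.2) with an arbitrary $\alpha_0>0$ and with step sizes satisfying (2.2). Put

$$\alpha_0^{\mathrm{SD}}=\frac{\|g_0\|^2}{\langle g_0,Ag_0\rangle}=\alpha_1^{\mathrm{BB1}},\qquad \vartheta=\max\Big\{1,\frac{\alpha_0}{\alpha_0^{\mathrm{SD}}}\Big\},\qquad \Gamma=\sqrt{1+64\Lambda L}.$$

Then $\vartheta\le\max\{1,\alpha_0L\}$, and $\vartheta=1$ for the choice $\alpha_0=\alpha_0^{\mathrm{SD}}$ used in the quadratic tests of [7].

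By a *filter* we mean a positive nonincreasing function on $[0,L]$. Products of filters are filters. We begin by showing that filtering the error can only lengthen the two BB step sizes.

**Lemma 3.1.** *Let $\omega$ be a filter and $M_j=\int\lambda^j\omega\,d\nu_k$. Then*

$$\frac{M_0}{M_1}\ge\frac{M_1}{M_2}\ge\frac{M_2}{M_3}\ge\alpha_{k+1}^{\mathrm{BB1}},\qquad \frac{M_3}{M_4}\ge\alpha_{k+1}^{\mathrm{BB2}}.$$

*Proof.* The first two inequalities are the Cauchy–Schwarz inequality. The others are Chebyshev's integral inequality: expand

$$\iint(\lambda-\lambda')(\omega(\lambda)-\omega(\lambda'))(\lambda\lambda')^j\,d\nu_k(\lambda)\,d\nu_k(\lambda')\le0$$

for $j=2,3$, and use (2.1). □

The key step is to measure the error through the particular filter

$$w(\lambda)=\frac1{1+64\Lambda\lambda},\qquad \Gamma^{-2}\le w\le1.$$

After this filtering, every step size allowed by (2.2) nearly satisfies the moment inequality of a short BB step.

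**Lemma 3.2.** *Let $\omega$ be a filter, $m_j=\int\lambda^jw\omega\,d\nu_k$ and $\alpha=\alpha_{k+1}$. Then*

$$\alpha m_2\le m_1,\qquad \alpha^2m_4-\alpha m_3\le\tfrac1{15}m_2.$$

*Proof.* Lemma 3.1 for the filter $w\omega$, together with (2.2), gives

$$\alpha\le\frac{m_2}{m_3}\le\frac{m_1}{m_2},\qquad \alpha\le\frac{m_3}{m_4}+\Lambda. \tag{3.1}$$

This proves the first assertion. Put

$$u=\frac{\alpha m_3}{m_2}\in(0,1],\qquad d=\frac{\alpha^2m_4-\alpha m_3}{m_2}.$$

We may assume that $d>0$. Multiplying the last inequality in (3.1) by $\alpha^2m_4/m_2=u+d$ yields

$$\alpha d\le\Lambda(u+d). \tag{3.2}$$

In particular, $\Lambda>0$.

Next apply Lemma 3.1 to $\omega$ itself, whose moments are $M_j=m_j+64\Lambda m_{j+1}$. The inequality $\alpha M_3\le M_2$ reads $64\Lambda(\alpha m_4-m_3)\le m_2-\alpha m_3$, that is,

$$64\Lambda d\le\alpha(1-u). \tag{3.3}$$

Multiplying (3.2) and (3.3), we obtain

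$$64d^2\le(u+d)(1-u)\le\tfrac14(1+d)^2.$$

Thus $16d\le1+d$, or $d\le1/15$. □

For $t\ge0$ and a filter $\omega$, define

$$h(t)=1-\tfrac54t(1-t),\qquad \psi(t)=1-\tfrac18\min\{t,1\},\qquad V_k[\omega]=\int h(\alpha_k\lambda)\,w\omega\,d\nu_k.$$

Like the energy used by Malitsky and Mishchenko [9], $V_k$ combines the squared error with the squared length of a step. Since $h\ge11/16$,

$$\|e_k\|^2\le\tfrac{16}{11}\Gamma^2V_k[1]. \tag{3.4}$$

**Lemma 3.3.** *For every filter $\omega$ and every $k\ge0$,*

$$V_{k+1}[\omega]\le V_k[\omega\,\psi(\alpha_k\,\cdot)]. \tag{3.5}$$

*Moreover,*

$$V_0[\omega]\le\tfrac54\vartheta^2\int\omega\,d\nu_0,\qquad \|e_1\|\le\vartheta\|e_0\|. \tag{3.6}$$

*Proof.* Write $t=\alpha_k\lambda$ and $z=\alpha_{k+1}\lambda$. The difference $V_{k+1}[\omega]-V_k[\omega]$ is the integral, with respect to $w\omega\,d\nu_k$, of

$$(1-t)^2h(z)-h(t)=-\tfrac34t-\tfrac14t^2-\tfrac54z(1-z)+\tfrac52tz(1-z)+\tfrac54t^2(z^2-z).$$

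By Lemma 3.2, the integral of $z(1-z)$ is nonnegative, and the integral of $t^2(z^2-z)$ is at most that of $t^2/15$. Also, $tz(1-z)\le t/4$ pointwise. Therefore

$$V_{k+1}[\omega]\le\int\Big(h(t)-\frac t8-\frac{t^2}6\Big)w\omega\,d\nu_k.$$

We have $h(t)\le1$ for $t\le1$ and $h(t)\le\frac54t^2$ for $t\ge1$. Hence $\frac18\min\{t,1\}h(t)\le t/8+t^2/6$, and (3.5) follows.

Now let $k=0$. Since $\alpha_0\le\vartheta\alpha_1^{\mathrm{BB1}}$, Lemma 3.1 gives $\alpha_0M_2\le\vartheta M_1$ and $\alpha_0M_1\le\vartheta M_0$ for the moments of any filter $\tilde\omega$. Thus

$$\int(t^2-t)\,\tilde\omega\,d\nu_0\le\vartheta(\vartheta-1)\int\tilde\omega\,d\nu_0.$$

Taking $\tilde\omega=w\omega$ gives $V_0[\omega]\le h(\vartheta)\int w\omega\,d\nu_0$, which implies the first part of (3.6). Taking $\tilde\omega=1$ and using $(1-t)^2\le1+t^2-t$ gives the second. □

We can now prove global convergence without a lower bound on the spectrum.

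**Theorem 3.4.** *Let problem* (1.1) *be solved by* (1.2), *with any $x_0\in H$, any $\alpha_0>0$ and step sizes satisfying* (2.2). *Then, for every $k$,*

$$\|e_k\|^2\le\frac{20}{11}\vartheta^2\Gamma^2\int\prod_{j=0}^{k-1}\Big(1-\frac{\min\{\alpha_j\lambda,1\}}8\Big)d\nu_0, \tag{3.7}$$

*and*

$$\|e_k\|\le\tfrac32\vartheta\Gamma\,\Big\|\Big(I-\frac A{16L}\Big)^ke_0\Big\|. \tag{3.8}$$

*Consequently, either $x_k=x_*$ for some $k$, or $\|x_k-x_*\|\to0$.*

*Proof.* Fix $k$. For $0\le i\le k$, the function $\omega_i(\lambda)=\prod_{j=i}^{k-1}\psi(\alpha_j\lambda)$ is a filter, and $\omega_k=1$. By (3.5),

$$V_k[1]\le V_{k-1}[\omega_{k-1}]\le\cdots\le V_0[\omega_0].$$

Combining this with (3.4) and (3.6) proves (3.7).

For $j\ge1$, we have $\alpha_j\ge1/L$, so

$$\psi(\alpha_j\lambda)\le1-\frac\lambda{8L}\le\Big(1-\frac\lambda{16L}\Big)^2.$$

For $j=0$, we use $\psi\le1\le\frac87(1-\lambda/(8L))$. Since $\frac{20}{11}\cdot\frac87\le\frac94$, (3.8) follows.

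Finally, $\nu_0$ is a finite measure carried by $(0,L]$. The right-hand side of (3.8) therefore tends to zero by dominated convergence. □

The usual source conditions for ill-posed problems [5] now give rates for the last iterate.

**Corollary 3.5.** *Under the assumptions of Theorem* 3.4, *if $e_0=A^\sigma v$ with $\sigma>0$ and $v\in H$, then*

$$\|e_k\|\le\tfrac32\vartheta\Gamma\Big(\frac{16\sigma L}{\mathrm e\,k}\Big)^\sigma\|v\|\quad\text{for all }k\ge1.$$

*Proof.* Use (3.8) and $\max_{\lambda\ge0}\lambda^\sigma\exp(-k\lambda/(16L))=(16\sigma L/(\mathrm ek))^\sigma$. □

We turn to R-linear convergence. In Lemmas 3.6–3.8, we assume that the spectrum of $A$ is contained in $\{0\}\cup[\ell,L]$ with $\ell>0$. Then $\nu_k$ is carried by $[\ell,L]$, and $1/L\le\alpha_k\le1/\ell$ for $k\ge1$. Put $\kappa=L/\ell$, $q=(\kappa-1)/(\kappa+1)$ and, for $k\ge1$,

$$\tau_k=\min\{\alpha_k\ell,\tfrac1{32}\},\qquad r_k=1-\tau_k,\qquad T_k=\prod_{j=1}^{k-1}r_j.$$

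The next proof follows the induction over spectral components of [4, 6, 10], applied to spectral bands as in [1]. We use it only on $[\ell,32\ell]$, where the number of bands is fixed.

**Lemma 3.6.** *There is an absolute constant $C_1\ge1$ such that*

$$\nu_k([\ell,32\ell])\le C_1T_k^2\|e_1\|^2\quad\text{for all }k\ge1.$$

*Proof.* Let $a_i=(3/2)^i\ell$, so that $32\ell<a_9<39\ell$. We show, for $i=0,\dots,9$, that

$$\nu_k([\ell,a_i))\le c_iT_k^2\|e_1\|^2\quad\text{for all }k\ge1,$$

with absolute constants $c_i$. We may take $c_0=0$. Assume the claim for some $i\le8$, and put $v_k=\nu_k([a_i,a_{i+1}))$.

On this band, $|1-\alpha_k\lambda|\le38\le40r_k$ for $k\ge1$, so

$$v_{k+1}\le40^2r_k^2v_k. \tag{3.9}$$

Thus $v_k\le40^2T_k^2\|e_1\|^2$ for $k=1,2$. For $k\ge2$, there are two cases.

*Case (a): $\alpha_ka_{i+1}\le15/8$.* On the band, $|1-\alpha_k\lambda|\le\max\{1-\alpha_k\ell,7/8\}\le r_k$. Hence $v_{k+1}\le r_k^2v_k$.

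*Case (b): $\alpha_ka_{i+1}>15/8$.* Then $\alpha_ka_i>5/4$. The inequality $\alpha_k\le\alpha_k^{\mathrm{BB1}}$ means that

$$\int\lambda^2(\alpha_k\lambda-1)\,d\nu_{k-1}\le0.$$

The integrand is at least $a_i^2/4$ for $\lambda\ge a_i$, and at least $-a_i^2$ for $\lambda<a_i$. Hence $v_{k-1}\le4\nu_{k-1}([\ell,a_i))$. Applying (3.9) twice gives

$$v_{k+1}\le4\cdot40^4c_iT_{k+1}^2\|e_1\|^2.$$

Induction on $k$ now shows that $v_k\le c'T_k^2\|e_1\|^2$, where $c'=\max\{40^2,4\cdot40^4c_i\}$. We take $c_{i+1}=c_i+c'$ and finally $C_1=c_9$. □

Lemma 3.3 controls all of the remaining spectrum at once.

**Lemma 3.7.** *There is an absolute constant $C_2\ge1$ such that*

$$\|e_k\|\le C_2\vartheta\Gamma\,T_k\|e_0\|\quad\text{for all }k\ge1.$$

*Proof.* Write $V_k=V_k[1]$ and $B=h(32)C_1\vartheta^2\|e_0\|^2$, and let $k\ge1$. For $\lambda>32\ell$, we have $\psi(\alpha_k\lambda)\le1-4\tau_k$. For $\lambda\le32\ell$, we have $\psi\le1$ and $h(\alpha_k\lambda)w(\lambda)\le h(32)$. Therefore (3.5), (3.6) and Lemma 3.6 give

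$$V_{k+1}\le(1-4\tau_k)V_k+4\tau_kBT_k^2.$$

By Lemma 3.3, $V_1\le V_0\le2B$. If $V_k\le2BT_k^2$, then

$$V_{k+1}\le2B(1-2\tau_k)T_k^2\le2BT_{k+1}^2.$$

The result follows by induction and (3.4). □

The factor $r_k$ exceeds $q$ when the step is short. The next lemma shows that any such loss is matched by extra decay at the top of the spectrum. Case (c) of its proof is the endpoint inequality of Yang and Yuan [11, Lemma 3].

**Lemma 3.8.** *Let $\kappa\ge10^3$. For all $k\ge1$ and $\lambda\in[L/4,L]$,*

$$|1-\alpha_k\lambda|\le q\,(q/r_k)^{\lambda/\ell}.$$

*Proof.* Write $\alpha=\alpha_k$, $r=r_k$ and $p=\ell/\lambda\le4/\kappa$. We must show that $r|1-\alpha\lambda|^p\le q^{1+p}$, and we may assume that $\alpha\lambda\ne1$. Note that

$$(1+p)\log\frac1q\le\Big(1+\frac4\kappa\Big)\frac2{\kappa-1}\le\frac{2.02}\kappa. \tag{3.10}$$

*Case (a): $r=31/32$.* Since $|1-\alpha\lambda|\le\kappa$ and $\kappa\ge10^3$,

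$$\log(r|1-\alpha\lambda|^p)\le-\frac1{32}+\frac{4\log\kappa}\kappa\le-\frac{2.02}\kappa,$$

and (3.10) applies.

*Case (b): $r=1-\alpha\ell$ and $\alpha\lambda<1$.* Since $\alpha\ell\ge1/\kappa$ and $\alpha\lambda\ge1/4$,

$$\log(r|1-\alpha\lambda|^p)\le-\alpha\ell-p\Big(\alpha\lambda+\frac{\alpha^2\lambda^2}2\Big)=-\alpha\ell\Big(2+\frac{\alpha\lambda}2\Big)\le-\frac{17}{8\kappa},$$

and (3.10) applies again.

*Case (c): $r=1-\alpha\ell$ and $\alpha\lambda>1$.* The weighted arithmetic–geometric mean inequality gives

$$(1-\alpha\ell)^{\lambda/(\lambda+\ell)}(\alpha\lambda-1)^{\ell/(\lambda+\ell)}\le\frac{\lambda(1-\alpha\ell)+\ell(\alpha\lambda-1)}{\lambda+\ell}=\frac{\lambda-\ell}{\lambda+\ell}\le q.$$

Raising this to the power $1+p$ completes the proof. □

**Theorem 3.9.** *Under the assumptions of Theorem* 3.4, *suppose that the spectrum of $A$ is contained in $\{0\}\cup[\ell,L]$, where $\ell>0$ and $\kappa=L/\ell\ge10^3$. Then, with an absolute constant $C$,*

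$$\|e_k\|\le C\vartheta\sqrt{1+\Lambda L}\,\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|e_0\|\quad\text{for all }k.$$

*Proof.* Since $2q^{-3}\le3$ and $\Gamma\le8\sqrt{1+\Lambda L}$, it suffices to prove that

$$\|e_k\|\le2C_2\vartheta\Gamma q^{k-3}\|e_0\|\quad\text{for }k\ge1. \tag{3.11}$$

If $r_j\le q$ for all $2\le j\le k-1$, then $T_k\le q^{k-2}$, and Lemma 3.7 gives (3.11). Otherwise, let $n$ be the largest index in $\{1,\dots,k-2\}$ such that $r_{n+1}>q$. Then

$$\prod_{j=n+1}^{k-1}r_j\le q^{k-n-2}. \tag{3.12}$$

*Case (a): $T_n\le2q^{n-1}$.* By (3.12), $T_k\le2q^{k-3}$, and Lemma 3.7 again gives (3.11).

*Case (b): $T_n>2q^{n-1}$.* For $\lambda\in[L/4,L]$, Lemma 3.8 yields

$$\prod_{j=1}^{n-1}|1-\alpha_j\lambda|\le q^{n-1}(q^{n-1}/T_n)^{\lambda/\ell}\le2^{-\kappa/4}q^{n-1}.$$

By (2.1) and (3.6), it follows that

$$\nu_n([L/4,L])^{1/2}\le2^{-\kappa/4}q^{n-1}\vartheta\|e_0\|. \tag{3.13}$$

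Since $r_{n+1}>q>31/32$, we have $\alpha_{n+1}^{\mathrm{BB2}}\le\alpha_{n+1}<2/L$. This means that

$$\int\lambda^3(\lambda-L/2)\,d\nu_n>0.$$

The integrand is at most $-\ell^3L/4$ on $[\ell,L/4)$, and at most $L^4/2$ on $[L/4,L]$. Hence

$$\|e_n\|^2\le(1+2\kappa^3)\,\nu_n([L/4,L])\le\kappa^4\nu_n([L/4,L]). \tag{3.14}$$

Now regard $x_n$ as a new starting point, with first step $\alpha_n$. The nearest minimizer is still $x_*$, and (2.2) still holds. The new value of $\vartheta$ is at most $\kappa$, because $\alpha_n\le1/\ell$. Lemma 3.7 and (3.12)–(3.14) give

$$\|e_k\|\le C_2\kappa\Gamma q^{k-n-2}\|e_n\|\le\kappa^32^{-\kappa/4}\,C_2\vartheta\Gamma q^{k-3}\|e_0\|.$$

As $\kappa^32^{-\kappa/4}\le1$ for $\kappa\ge10^3$, (3.11) follows. □

**Corollary 3.10.** *Let problem* (1.1) *be solved by Algorithm* 1, *with any $x_0\in H$, any $\alpha_0>0$ and, for CABB, any $\eta\in(0,1)$. Then the iterates reach $x_*$ or converge to it in norm, and* (1.4) *holds with its right-hand side multiplied by $\vartheta$. Under the spectral assumption of Theorem* 3.9, *the same is true of* (1.5).

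*Proof.* By Proposition 2.1, we may take $\Lambda=L$, so that $\Gamma\le1+8L$. Under the spectral assumption, $\alpha_k\le1/\ell$ for $k\ge1$, so we may also take $\Lambda=1/\ell$. Apply Theorems 3.4 and 3.9. □

**Remark 3.11.** The choice $\Lambda=1/\ell$ is valid for all weights in (1.3). Theorem 3.9 therefore covers the whole family, with a prefactor of order $\vartheta\sqrt\kappa$. If $\kappa<10^3$, the theorem can be applied after decreasing $\ell$, but it then does not give the sharp factor. The absolute constant produced by Lemma 3.6 is very large. The estimate (3.8) gives, for every $\kappa$, the weaker factor $1-1/(16\kappa)$ with a small explicit constant.

## 4. Worst-case examples

In this section, we use exact examples to test the sharpness of the estimates and the role of the adaptive weight.

### 4.1. Test by two-dimensional problems

Let $A=\operatorname{diag}(\ell,L)$ with $0<\ell<L$, let $b=0$, and define $\kappa$ and $q$ as above. If the squared components of $g_{k-1}$ are in the ratio $1:\xi$, then

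$$\alpha_k^{\mathrm{BB1}}=\frac{1+\xi}{\ell+L\xi},\qquad \alpha_k^{\mathrm{BB2}}=\frac{\ell+L\xi}{\ell^2+L^2\xi},\qquad \frac{\alpha_k^{\mathrm{BB1}}}{\alpha_k^{\mathrm{BB2}}}=1+\frac{\xi(L-\ell)^2}{(\ell+L\xi)^2}. \tag{4.1}$$

The first example adapts the known slow orbit of the classical BB method [6, 11].

**Proposition 4.1.** *For each of the CBB and CABB methods, there are $x_0\ne0$ and $\alpha_0\le\alpha_0^{\mathrm{SD}}$ such that $\|e_k\|=q^k\|e_0\|$ for all $k$.*

*Proof.* Let $\alpha_*=2/(L+\ell)$. The matrix $I-\alpha_*A=\operatorname{diag}(q,-q)$ preserves $\xi$. It is therefore enough to find a value of $\xi$ at which the rule returns $\alpha_*$, and to take $\alpha_0=\alpha_*$. The inequality $\alpha_0\le\alpha_0^{\mathrm{SD}}$ then follows from (2.2).

The CBB step size is continuous in $\xi$, with limits $1/\ell$ at zero and $1/L$ at infinity. So it takes the value $\alpha_*$.

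By (4.1), the ratio $\alpha_k^{\mathrm{BB2}}/\alpha_k^{\mathrm{BB1}}$ is smallest at $\xi=1/\kappa$, where $\alpha_k^{\mathrm{BB2}}=\alpha_*$. If this smallest ratio is below $\eta$, then CABB returns $\alpha_*$ at $\xi=1/\kappa$. Otherwise CABB coincides with CBB for every $\xi$. □

Thus the factor in (1.5) cannot be reduced. The order $k^{-\sigma}$ in Corollary 3.5 is also sharp in the worst case for both methods. Indeed, given $k\ge1$, take $\kappa=2k+1$ and $v=A^{-\sigma}e_0$. Then

$$\|e_k\|\ge q^k\ell^\sigma\|v\|\ge\mathrm e^{-1}\Big(\frac L{2k+1}\Big)^\sigma\|v\|.$$

**Proposition 4.2.** *Let $\kappa\ge4$, $g_0=(1,\kappa^{-1/2})^T$ and $\alpha_0=\alpha_0^{\mathrm{SD}}$, and let $\alpha_1$ be given by* (1.3). *Then*

$$\|e_2\|\ge\tfrac18\mu_1\sqrt\kappa\,\|e_0\|.$$

*Proof.* By (4.1), $\alpha_0=\alpha_1^{\mathrm{BB1}}=(\kappa+1)/(2L)$. Hence $\alpha_0L-1=(\kappa-1)/2$. Since $\alpha_1^{\mathrm{BB2}}\ge1/L$, we also have $\alpha_1L-1\ge\mu_1(\kappa-1)/2$. As $e_0=L^{-1}(\kappa,\kappa^{-1/2})^T$, the second component of $e_2$ alone gives

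$$\frac{\|e_2\|}{\|e_0\|}\ge\frac{\mu_1(\kappa-1)^2}{4\sqrt{\kappa^3+1}}\ge\frac{\mu_1\sqrt\kappa}8.\qquad\square$$

Proposition 4.2 has three consequences.

1. For a fixed weight $\mu\in(0,1]$, which includes the BB1 method and the CBB($\mu$) methods tested in [7], the ratio $\|e_2\|/\|e_0\|$ is unbounded as $\ell\to0$ with $L$ fixed. No estimate of the form (1.4) holds for these methods.
2. For the CBB method, the example has $\mu_1=\ell L/(1+\ell L)$. Taking $L\ge2$ and $\ell=1/L$ gives $\|e_2\|\ge(L/16)\|e_0\|$. The order of $1+L$ in (1.4) and (1.5) is therefore optimal for CBB.
3. If $\Lambda L\ge4$ and $\ell=1/\Lambda$, then the BB1 method satisfies (2.2), and $\|e_2\|\ge\frac18\sqrt{\Lambda L}\,\|e_0\|$. The order of $\sqrt{1+\Lambda L}$ in Theorems 3.4 and 3.9 is therefore optimal for the class (2.2).

### 4.2. Test by an ill-posed problem

For positive-definite matrices, every weight sequence in (1.3) gives convergence [7, Corollary 3.9]. We now show that this fails for problem (1.1), so some restriction on the weights is needed in Theorem 3.4.

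**Theorem 4.3.** *Let $H=L^2(0,1)$, $(Au)(\lambda)=\lambda u(\lambda)$ and $b=0$. There exist $x_0\in H$ and weights $\mu_k\in[0,1]$ such that the iteration* (1.2)–(1.3) *with $\alpha_0=1$ satisfies $\sup_k\|g_k\|=\infty$. In particular, $\{x_k\}$ and $\{f(x_k)\}$ are unbounded.*

*Proof.* For prescribed step sizes, let $P_k(\lambda)=\prod_{i<k}(1-\alpha_i\lambda)$. For a starting point $u$, let $\alpha_k^{\mathrm{BB1}}(u)$ and $\alpha_k^{\mathrm{BB2}}(u)$ be the quotients (2.1) for the measure $P_{k-1}^2u^2\,d\lambda$.

We construct functions

$$u_j=\sum_{i=1}^j2^{-i}a_i^{-1/2}\mathbf 1_{[a_i,2a_i]},\qquad a_1=\tfrac12,\quad 0<2a_{i+1}<a_i,$$

integers $N_1<N_2<\cdots$, and a single sequence of step sizes such that, for every $j$,

$$\alpha_k^{\mathrm{BB2}}(u_j)<\alpha_k\le\alpha_k^{\mathrm{BB1}}(u_j)\quad(1\le k<N_j),\qquad \|\lambda P_{N_j}u_j\|\ge j-1. \tag{4.2}$$

For $j=1$, take $N_1=1$ and $\alpha_0=1$. Suppose that $u=u_j$ and $\alpha_0,\dots,\alpha_{N_j-1}$ have been chosen. Below, constants may depend on these data, but not on $k$, $n$ or $a$.

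*Step 1: continuation with long steps.* Provisionally set $\alpha_k=\alpha_k^{\mathrm{BB1}}(u)$ for $k\ge N_j$, and let $G_k=\|\lambda P_ku\|>0$. All step sizes lie in $[1,1/a_j]$, so (2.2) holds for the starting point $u$ with $\Lambda=1/a_j$. Since $u$ is supported in $[a_j,1]$, (3.8) shows that $G_k\to0$ geometrically.

For a polynomial $Q$ of degree at most $d$ and an interval $J$, expansion in Legendre polynomials and the Cauchy–Schwarz inequality give the classical bound

$$\max_JQ^2\le\frac{(d+1)^2}{|J|}\int_JQ^2.$$

Applying it to $Q=\lambda P_k$ on each $[a_i,2a_i]$ shows that the density $\lambda^2P_k^2u^2$ is at most $(k+2)^2G_k^2/a_j$. At least half of its mass therefore lies at distance at least $a_j/(4(k+2)^2)$ from any given point. Hence there is $c>0$ such that

$$\int(\lambda-\theta)^2\lambda^2P_k^2u^2\,d\lambda\ge c(k+2)^{-4}G_k^2\quad\text{for all real }\theta.$$

Taking $\theta=1/\alpha_k$, and using $1\le\alpha_k\le1/a_j$, gives

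$$c(k+2)^{-4}G_k^2\le G_{k+1}^2\le a_j^{-2}G_k^2. \tag{4.3}$$

Taking $\theta=1/\alpha_{k+1}^{\mathrm{BB1}}(u)\le1$, which is the mean of the normalized density, gives

$$\alpha_{k+1}^{\mathrm{BB1}}(u)/\alpha_{k+1}^{\mathrm{BB2}}(u)\ge1+c(k+2)^{-4}. \tag{4.4}$$

*Step 2: addition of a low-frequency block.* There are infinitely many $n\ge N_j$ with $G_n=\min_{k\le n}G_k$. For such an $n$, define $a>0$ by $G_n^2=a^{2.9}$, and put

$$u'=u+2^{-j-1}a^{-1/2}\mathbf 1_{[a,2a]}.$$

As $n\to\infty$, we have $a\to0$ and $n=O(\log(1/a))$. Thus, for large $n$, we have $2a<a_j$, and $\frac12\le P_k\le1$ on $[a,2a]$ for all $k\le n+1$. It follows that, uniformly in $k\le n+1$,

$$\int\lambda^iP_k^2(u')^2\,d\lambda\asymp a^i+G_k^2,\qquad i=2,3,4, \tag{4.5}$$

where the two terms come from the new block and from $u$, respectively.

The new block lies to the left of the support of $u$, so $\alpha_k^{\mathrm{BB1}}(u')\ge\alpha_k^{\mathrm{BB1}}(u)$. For $1\le k\le n$, we also have

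$$\frac{\alpha_k^{\mathrm{BB2}}(u')}{\alpha_k^{\mathrm{BB2}}(u)}\le1+O\Big(\frac{a^3}{G_{k-1}^2}\Big)\le1+O(a^{0.1}).$$

For large $n$, therefore,

$$\alpha_k^{\mathrm{BB2}}(u')<\alpha_k\le\alpha_k^{\mathrm{BB1}}(u') \tag{4.6}$$

holds for $1\le k\le n$. For the finitely many $k<N_j$, this follows from the strict inequality in (4.2). For $N_j\le k\le n$, it follows from (4.4), because $a^{0.1}(n+2)^4\to0$.

*Step 3: two large steps.* Discard the provisional step sizes after $\alpha_n$, and set $\alpha_{n+1}=\alpha_{n+2}=a^{-0.8}$. This leaves $P_n$ and $P_{n+1}$ unchanged. By (4.3), both $G_n^2$ and $G_{n+1}^2$ equal $a^{2.9+o(1)}$. Thus (4.5) gives

$$\alpha_k^{\mathrm{BB1}}(u')=a^{-0.9+o(1)},\qquad \alpha_k^{\mathrm{BB2}}(u')=O(1)\qquad(k=n+1,\ n+2).$$

So (4.6) also holds for these two indices when $n$ is large. Moreover,

$$\|\lambda P_{n+3}u'\|\ge(a_ja^{-0.8}-1)^2G_{n+1}=a^{-0.15+o(1)}\to\infty.$$

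For a sufficiently large $n$, the choices $a_{j+1}=a$ and $N_{j+1}=n+3$ therefore give (4.2) with $j+1$ in place of $j$.

*Step 4: passage to the limit.* The functions $u_j$ converge in $H$ to some $x_0\ne0$. For fixed $k$, letting $j\to\infty$ in (4.2) gives $\alpha_k^{\mathrm{BB2}}(x_0)\le\alpha_k\le\alpha_k^{\mathrm{BB1}}(x_0)$. Hence every $\alpha_k$ with $k\ge1$ has the form (1.3) for the iteration started at $x_0$. Since the blocks have disjoint supports,

$$\|g_{N_j}\|=\|\lambda P_{N_j}x_0\|\ge\|\lambda P_{N_j}u_j\|\ge j-1.$$

Finally, $\|x_k\|\ge\|g_k\|$ and $f(x_k)\ge\frac12\|g_k\|^2$. □

## 5. Conclusions

The adaptive weight of Li and Wan keeps the step size within a bounded distance of the short BB step. From this property, we have shown that the CBB and CABB methods converge in norm on every convex quadratic in a Hilbert space that has a bounded Hessian and a minimizer. Every iterate obeys a bound by a Landweber iteration, with a constant independent of the dimension and the condition number.

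When the nonzero spectrum lies in $[\ell,L]$ with $\kappa=L/\ell\ge10^3$, both methods converge with the sharp factor $(\kappa-1)/(\kappa+1)$. If the first step does not exceed the steepest descent step, the prefactor is at most of order $1+L$, and this order is optimal for CBB.

Fixed positive weights admit no prefactor independent of $\kappa$, and unrestricted weights can cause divergence. We have not determined whether a fixed weight can cause divergence on a single problem of the form (1.1).
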